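\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A direct proof of well-posedness for Stochastic Differential Inclusions
with an arbitrary Maximal Monotone Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
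\maketitle

\begin{abstract}
Garrido, P\'erez-Aros and Staudigl proved that a stochastic differential inclusion
governed by a maximal monotone operator on $\R^d$ has a unique solution, even if the
domain of the operator has no interior point. Their proof is a reduction to the existence
theory for domains with interior. We prove the full theorem without that theory, using only
Minty's theorem and basic It\^o calculus. Following Krylov's method for single-valued
equations, we show that one explicit resolvent scheme is Cauchy in probability. The same
estimate gives uniqueness. No deterministic evolution equation, Skorokhod problem, fixed
point theorem or convergence in law is involved. We also include a short proof of their
ergodic convergence theorem.
\end{abstract}

\section{Introduction}

Let $A\colon\R^d\rightrightarrows\R^d$ be maximal monotone, for instance the
subdifferential of a proper lower semicontinuous convex function. The flow
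$-x'(t)\in A(x(t))$ is the continuous-time limit of the proximal iteration
$x_{k+1}=(\Id+hA)^{-1}x_k$, and this iteration is one of the classical ways of constructing
it (see, e.g., \cite{PS}). Adding a drift and a Brownian perturbation leads to the
stochastic differential inclusion (SDI)
\begin{equation}\label{SDI}
 dX_t\in -A(X_t)\,dt+F(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0\in\cl\dom A .
\end{equation}
The main theorem of Garrido, P\'erez-Aros and Staudigl \cite[Theorem~3.2]{GPS} states that
\eqref{SDI} is well posed for every such $A$. The coefficients may be random, $F$ is only
continuous and one-sided Lipschitz, and no moments are assumed.

The proof in \cite{GPS} restricts $A$ to the affine hull of its domain. Near convexity of
the domain and a composition theorem show that the restriction is maximal monotone and
that its domain has interior. Existence is then quoted from Pardoux and R\u{a}\c{s}canu
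\cite[Theorem~4.19]{PR}, so the analytic work lies in that case. The established route to
it, due to C\'epa \cite{Cepa98} and R\u{a}\c{s}canu \cite{Rascanu}, has several layers (see
also \cite[Section~2.1]{RR} and \cite[Section~3]{MRS}). One solves the deterministic
inclusion with smooth forcing by nonlinear semigroup theory \cite{Brezis}. One then
estimates the variation of the multivalued term through the modulus of continuity of the
forcing, and passes to continuous forcing; this is the generalized Skorokhod problem.
Finally, a fixed point argument brings in state-dependent coefficients, and a non-Lipschitz
drift needs a further approximation. Another route \cite{Cepa95} goes through Yosida
approximation and compactness of laws.

Our contribution is a proof of \cite[Theorem~3.2]{GPS} with a single approximation and a
single passage to the limit. It rests on two observations.
\begin{itemize}
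\item Monotonicity, tested against finitely many points of $\gph A$, makes the norm of the
whole drift appear with a favorable sign in It\^o's formula for $\|X_t\|^2$. This bounds the
drift in $L^1(dt)$, whatever the growth of $A$ and $F$ and the dimension of $\dom A$.
\item If each resolvent correction is spread evenly over the following time step, the scheme
is an It\^o process that stays uniformly close to the points where its coefficients are
evaluated.
\end{itemize}
The error in comparing two approximations is then a uniformly small quantity integrated
against an $L^1$-bounded one.

The closest earlier argument is Krylov's proof for single-valued equations with monotone
coefficients \cite{Krylov} (see also \cite[Section~3.1]{PrR}). From it we take the plan of
stopping an Euler scheme and proving that it is Cauchy in probability. There the drift is
dominated on bounded sets, which fails for $A$; the two observations make up for this. The
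first is a variant of a classical inequality at interior points of the domain, used in
\cite{Cepa98,Rascanu}. At grid times our scheme is the familiar proximal Euler method, and
schemes of this kind are analyzed in \cite{Pettersson,Bernardin,LN,MRS,EKKL}. To our
knowledge, those analyses rely on the existence theory or on the Skorokhod problem. The
notion of solution, and the projection that follows Definition~\ref{def:sol}, are from
\cite{GPS}.

Section~\ref{sec:prelim} lists the tools we need. Section~\ref{sec:main} proves existence
and uniqueness. Section~\ref{sec:long}, on which the main proof does not depend, shortens
the proof of the basic asymptotic result \cite[Theorem~4.1]{GPS}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Throughout, $A$ is maximal
monotone,
\[
 D:=\cl\dom A,\qquad L:=\spn(\dom A-\dom A),
\]
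$\Pi$ is the orthogonal projection onto $L$, and $\Pi^\perp:=\Id-\Pi$.

\subsection{Resolvents}

Minty's theorem \cite[Theorem~21.1]{BC} says that for $h>0$ and $y\in\R^d$ there is a unique
point $J_hy$ with $(y-J_hy)/h\in A(J_hy)$. By monotonicity, the increments of $J_h$ and of
$\Id-J_h$ have a nonnegative inner product, so both maps are $1$-Lipschitz. If
$v\in A(u)$, then $u=J_h(u+hv)$, whence $\|u-J_hu\|\le h\|v\|$. Consequently, for every
$\rho>0$,
\begin{equation}\label{resolvent}
 c:=\sup_{0<h\le1}\|J_h0\|<\infty,\qquad
 \eta_\rho(h):=\sup_{x\in D,\ \|x\|\le\rho}\|x-J_hx\|\xrightarrow[h\to0]{}0 ,
\end{equation}
where $\sup\emptyset:=0$. For the second claim, note that $1$-Lipschitz maps tending to zero
on $\dom A$ do so uniformly on compact subsets of its closure.

\subsection{Stochastic processes}

The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfies the usual conditions,
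and $B$ is an $\ell$-dimensional $(\mathcal F_t)$-Brownian motion. We abbreviate ``uniformly
on compact time intervals, in probability'' to \emph{ucp}. Continuous adapted processes are
complete for this convergence, and a ucp convergent sequence has a subsequence converging
locally uniformly a.s. If $\int_0^T\|\phi^n_t\|^2dt\to0$ in probability for all $T$, then
$\int_0^\cdot\phi^n\,dB\to0$ ucp.

Besides It\^o's formula, we use three textbook facts about a continuous local martingale $N$
with $N_0=0$ (see, e.g., \cite{KS}). If $N$ has locally bounded variation, then $N=0$. If
$\delta+N\ge0$ for a constant $\delta>0$, then $\PP(\sup_t(\delta+N_t)\ge R)\le\delta/R$.
Finally, $\E\sup_t\|N_t\|^p\le C_p\,\E[N]_\infty^{p/2}$ for $p>0$, which is the
Burkholder--Davis--Gundy (BDG) inequality.

The next lemma is a standard Gr\"onwall inequality in probability, in the spirit of
\cite{Lenglart,Krylov}. An inequality between differentials means that the right side minus
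the left side is the differential of a nondecreasing process.

\begin{lemma}\label{lem:gronwall}
Let $V\ge0$ be a continuous semimartingale with
\[
 dV_t\le\gamma_tV_t\,dt+dH_t+dN_t ,
\]
where $\gamma\ge0$ is progressive and locally integrable, $H$ is continuous, adapted and
nondecreasing with $H_0=0$, and $N$ is a continuous local martingale. Then, for all
constants $T,R,\lambda,\delta>0$ and every stopping time $\tau\le T$,
\[
 \PP\Big(\sup_{t\le\tau}V_t\ge R\Big)\le\frac{\lambda\delta}{R}
 +\PP\Big(e^{\int_0^T\gamma_t\,dt}>\lambda\Big)+\PP(V_0+H_\tau\ge\delta).
\]
\end{lemma}

\begin{proof}
Put $E_t:=\exp(-\int_0^t\gamma_s\,ds)$ and $\tilde N:=\int_0^\cdot E\,dN$. The product rule
gives $0\le EV\le V_0+H+\tilde N$. Let $\theta:=\tau\wedge\inf\{t:V_0+H_t\ge\delta\}$. Then
$\delta+\tilde N_{t\wedge\theta}\ge0$, so the supremum of this process is at least
$R/\lambda$ with probability at most $\lambda\delta/R$. Outside the last two events in the
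statement, $\theta=\tau$ and $V\le\lambda(\delta+\tilde N)$ on $[0,\tau]$.
\end{proof}

\section{The SDI Model: Existence and Uniqueness of Solutions}\label{sec:main}

Let $F\colon\Omega\times\R_+\times\R^d\to\R^d$ and
$\sigma\colon\Omega\times\R_+\times\R^d\to\R^{d\times\ell}$ be progressively measurable for
each fixed $x\in\R^d$. We use the notion of solution of \cite[Definition~3.1]{GPS}.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{SDI} is a triplet $(X,Y,M)$ of continuous adapted
$\R^d$-valued processes, with $Y_0=M_0=0$, such that:
\begin{enumerate}[label=\alph*)]
\item $X$ takes values in $D$, and $\|F(t,X_t)\|+\|\sigma(t,X_t)\|^2$ is a.s.\ locally
integrable;
\item $Y$ has locally bounded variation, and for every continuous adapted process
$(\alpha,\beta)$ with values in $\gph A$, the measure
$\langle X_t-\alpha_t,dY_t-\beta_t\,dt\rangle$ is a.s.\ nonnegative;
\item $M$ is a local martingale with values in $L^\perp$;
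\item a.s., $X_t=X_0-Y_t+M_t+\int_0^tF(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dB_s$ for all $t$.
\end{enumerate}
\end{definition}

The components in $L^\perp$ are determined by $X$. Indeed, apply $\Pi^\perp$ to d). Since
$X_t-X_0\in L$, the bounded variation part and the martingale part must both vanish. Thus,
with $K:=\Pi Y$,
\begin{equation}\label{YM}
 Y_t=K_t+\int_0^t\Pi^\perp F(s,X_s)\,ds,\qquad M_t=-\int_0^t\Pi^\perp\sigma(s,X_s)\,dB_s .
\end{equation}
As $X_t-\alpha_t\in L$, conditions d) and b) become
\begin{equation}\label{reduced}
 X_t=X_0-K_t+\int_0^t\Pi F(s,X_s)\,ds+\int_0^t\Pi\sigma(s,X_s)\,dB_s,\qquad
 \langle X_t-\alpha_t,dK_t-\beta_t\,dt\rangle\ge0 .
\end{equation}
Conversely, let $(X,K)$ be continuous and adapted, with $K$ of locally bounded variation.
If a) and \eqref{reduced} hold, then \eqref{YM} defines a solution. We therefore also call
such a pair a solution. Testing with constants from a countable dense subset of $\gph A$ and
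passing to the limit, we see that every solution satisfies, outside a single null set,
\begin{equation}\label{constants}
 \langle X_t-u,dK_t-v\,dt\rangle\ge0\qquad\text{for all }(u,v)\in\gph A .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{GPS}}]\label{thm:main}
Let $A\colon\R^d\rightrightarrows\R^d$ be maximal monotone, and let
$\zeta\in L^1_{\rm loc}(\R_+)$ and $\kappa\in L^2_{\rm loc}(\R_+)$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item for $d\PP\otimes dt$-a.e.\ $(\omega,t)$, the map $F(t,\cdot)$ is continuous and, for
all $x,y\in\R^d$,
\[
 \langle F(t,x)-F(t,y),x-y\rangle\le\zeta(t)\|x-y\|^2,\qquad
 \|\sigma(t,x)-\sigma(t,y)\|\le\kappa(t)\|x-y\| ;
\]
\item a.s., the functions $\|\sigma(t,0)\|^2$ and
$F^\sharp_\rho(t):=\sup_{\|x\|\le\rho}\|F(t,x)\|$, $\rho>0$, are locally integrable.
\end{enumerate}
Then, for every $\mathcal F_0$-measurable $X_0$ with values in $D$, the SDI \eqref{SDI} has
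a solution $(X,Y,M)$, which is unique up to indistinguishability.
\end{theorem}

\begin{remark}
Conditions (i) and (ii) are hypotheses a)--e) of \cite{GPS}. Their hypothesis f), on time
translates of $F$, is not needed. As usual, integrands that agree $d\PP\otimes dt$-a.e.\ are
identified, so we may suppose that (i) holds everywhere. (On the progressive set where the
restrictions of $F,\sigma$ to $\mathbb Q^d$ are uniformly continuous on bounded sets and
satisfy the two inequalities, take their continuous extensions; elsewhere take zero.) Then
$F(t,x_t)$ and $\sigma(t,x_t)$ are progressive whenever $x$ is.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $(u_0,v_0),\dots,(u_m,v_m)\in\gph A$ such that the $u_i$ have the same affine hull as
$\dom A$. After a translation, $\sum_iu_i=0$, and so $D\subset L=\spn\{u_0,\dots,u_m\}$. We
have to solve \eqref{reduced}. In this proof we write $F,\sigma$ for $\Pi F,\Pi\sigma$. The
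hypotheses remain true for $x,y\in L$, and no other points will occur. We may assume
$\zeta\ge0$. The letter $N$ denotes a continuous local martingale that may change from one
formula to the next.

\medskip\noindent\emph{Step 1: Monotonicity controls the size of the drift.}
For $w\in L\setminus\{0\}$, the numbers $\langle u_i,w\rangle$ have sum zero and do not all
vanish. By compactness of the unit sphere, there is $r>0$ such that
$\min_i\langle u_i,w\rangle\le-r\|w\|$ for all $w\in L$. Let $a\in A(x)\cap L$, and put
$b:=F(t,x)-a$ and $b_i(t):=F(t,u_i)-v_i$. Since $b\in L$, for a suitable $i$ we have
\[
 \langle x,b\rangle+r\|b\|\le\langle x-u_i,b\rangle
 \le\zeta(t)\|x-u_i\|^2+\langle x-u_i,b_i(t)\rangle ,
\]
where the second inequality uses (i) and the monotonicity of $A$. Set
\[
 g_t:=C\Big(\zeta(t)+\kappa(t)^2+\|\sigma(t,0)\|^2+\sum_i\|b_i(t)\|\Big).
\]
This process is progressive and a.s.\ locally integrable. If the constant $C$ is large
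enough in terms of the $u_i$, then for all $x,b$ as above
\begin{equation}\label{coercive}
 \langle x,b\rangle+r\|b\|\le g_t(1+\|x\|^2),\qquad
 \|\sigma(t,x)\|^2\le g_t(1+\|x\|^2),\qquad 2\zeta(t)+\kappa(t)^2\le g_t .
\end{equation}

\medskip\noindent\emph{Step 2: The scheme and its error.}
Let $0<h\le1$ and $X^h_0:=X_0$. Successively for $k=0,1,\dots$, put
\[
 x^h_t:=J_hX^h_{kh},\qquad a^h_t:=\frac{X^h_{kh}-J_hX^h_{kh}}{h}
 \qquad\text{for }t\in[kh,(k+1)h),
\]
and extend $X^h$ to $[kh,(k+1)h]$ by the explicit formula
\begin{equation}\label{scheme}
 X^h_t:=X_0-\int_0^ta^h_s\,ds+Z^h_t,\qquad
 Z^h_t:=\int_0^tF(s,x^h_s)\,ds+\int_0^t\sigma(s,x^h_s)\,dB_s .
\end{equation}
By induction, all these processes are adapted and take values in $L$. Moreover,
$a^h_t\in A(x^h_t)$. Define the drift, the error and a Lyapunov function by
\[
 b^h_t:=F(t,x^h_t)-a^h_t,\qquad e^h_t:=X^h_t-x^h_t,\qquad
 V^h_t:=1+\|X^h_t\|^2+\int_0^t\big(2r\|b^h_s\|+g_s\big)\,ds .
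\]
Fix $T>0$ and $R\ge1$. Let $\tau:=T\wedge\inf\{t:V^h_t\ge R\}$, which depends on $h$, and let
$\rho:=R+c$. By \eqref{resolvent},
\begin{equation}\label{stopped}
 \int_0^\tau\big(2r\|b^h_t\|+g_t\big)\,dt\le R,\qquad
 \|X^h_t\|\le\rho\ \text{ and }\ \|x^h_t\|\le\rho\quad\text{for }t<\tau .
\end{equation}
We claim that
\begin{equation}\label{error}
 \sup_{t<\tau}\|e^h_t\|\to0\quad\text{in probability as }h\to0 .
\end{equation}

Put $I_k:=[kh,(k+1)h]\cap[0,\tau]$ and
$\Delta_h:=\max_k\sup_{t\in I_k}\|Z^h_t-Z^h_{kh}\|$. For $t\in[kh,(k+1)h]$, formula
\eqref{scheme} reads
\[
 X^h_t-x^h_{kh}=\Big(1-\frac{t-kh}{h}\Big)(\Id-J_h)X^h_{kh}+Z^h_t-Z^h_{kh}.
\]
The first term on the right vanishes at $t=(k+1)h$. Hence, if $kh<\tau$, then $X^h_{kh}$ is
within $\Delta_h$ of a point of $D$ of norm at most $\rho$, namely $x^h_{(k-1)h}$, or $X_0$
if $k=0$. Since $\Id-J_h$ is $1$-Lipschitz,
$\|(\Id-J_h)X^h_{kh}\|\le\eta_\rho(h)+\Delta_h$. The same identity now gives
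\[
 \sup_{t<\tau}\|e^h_t\|\le\eta_\rho(h)+2\Delta_h .
\]
It remains to show that $\Delta_h\to0$ in probability. For an integrable $f\ge0$ on $[0,T]$,
let $w_h(f)$ be the largest integral of $f$ over a subinterval of length at most $h$, so that
$w_h(f)\to0$. The Lebesgue integral in $Z^h$ contributes at most $w_h(F^\sharp_\rho)$ to
$\Delta_h$. For the stochastic integral, we bound the maximum over $k$ by the sum and use
BDG, \eqref{coercive} and \eqref{stopped}:
\begin{align*}
 \E\max_k\sup_{t\in I_k}\Big\|\int_{kh}^t\sigma(s,x^h_s)\,dB_s\Big\|^4
 &\le C_4(1+\rho^2)^2\,\E\sum_k\Big(\int_{I_k}g_s\,ds\Big)^2\\
 &\le C_4(1+\rho^2)^2R\;\E\big(R\wedge w_h(g)\big).
\end{align*}
This tends to zero by dominated convergence, which proves \eqref{error}.

\medskip\noindent\emph{Step 3: Removing the stopping time.}
It\^o's formula, the relation $X^h=x^h+e^h$ and \eqref{coercive} give
\begin{align*}
 dV^h&=\big(2\langle x^h,b^h\rangle+2r\|b^h\|+\|\sigma(t,x^h)\|^2+g
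        +2\langle e^h,b^h\rangle\big)\,dt+dN\\
 &\le\big(4g(1+\|x^h\|^2)+2\|e^h\|\|b^h\|\big)\,dt+dN\\
 &\le8gV^h\,dt+\underbrace{\big(8g\|e^h\|^2+2\|e^h\|\|b^h\|\big)\,dt}_{dH}+dN .
\end{align*}
By \eqref{stopped} and \eqref{error}, $H_\tau\to0$ in probability. If $V^h\ge R$ somewhere on
$[0,T]$, then $V^h_\tau\ge R$. So Lemma~\ref{lem:gronwall}, with $\lambda=\delta=R^{1/3}$,
yields
\[
 \limsup_{h\to0}\PP\Big(\sup_{t\le T}V^h_t\ge R\Big)\le p(R):=
 R^{-1/3}+\PP\Big(e^{8\int_0^Tg_t\,dt}>R^{1/3}\Big)+\PP\big(2+\|X_0\|^2\ge R^{1/3}\big).
\]
Here $p(R)\to0$ as $R\to\infty$, and $\tau=T$ outside the event on the left. Since $R$ and
$T$ were arbitrary, \eqref{error} and the definition of $V^h$ give
\begin{equation}\label{two}
 e^h\to0\ \text{ ucp},\qquad
 \lim_{R\to\infty}\limsup_{h\to0}\PP\Big(\int_0^T\|b^h_t\|\,dt>R\Big)=0
 \quad\text{for every }T .
\end{equation}

\medskip\noindent\emph{Step 4: The scheme is Cauchy.}
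For two step sizes $h,h'$, let $U:=X^h-X^{h'}$ and $e:=e^h-e^{h'}$, so that
$x^h-x^{h'}=U-e$. By (i) and the monotonicity of $A$,
\begin{equation}\label{mono}
 \langle x^h-x^{h'},\,b^h\,dt-b^{h'}dt\rangle\le\zeta\|x^h-x^{h'}\|^2\,dt .
\end{equation}
It\^o's formula and the bound $2\zeta+\kappa^2\le g$ therefore give
\begin{align*}
 d\|U\|^2&\le\big(g\|U-e\|^2+2\langle e,b^h-b^{h'}\rangle\big)\,dt+dN\\
 &\le2g\|U\|^2\,dt
 +\underbrace{\big(2g\|e\|^2+2\|e\|(\|b^h\|+\|b^{h'}\|)\big)\,dt}_{dH}+dN .
\end{align*}
We have $U_0=0$, and \eqref{two} shows that $H_T\to0$ in probability as $h,h'\to0$. Apply
Lemma~\ref{lem:gronwall} to $\|U\|^2$, with $\tau=T$ and any level $R>0$. Letting
$h,h'\to0$, then $\delta\to0$, then $\lambda\to\infty$, we obtain $U\to0$ ucp.

\medskip\noindent\emph{Step 5: Existence.}
By Step 4 and \eqref{two}, $X^h$ and $x^h$ converge ucp to the same continuous adapted
process $X$. Pass to a sequence $h\to0$ along which both converge locally uniformly a.s. Then
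$X$ takes values in $D$, and Definition~\ref{def:sol}\,a) follows from (i) and (ii).
Dominated convergence for $F$ and the Lipschitz bound for $\sigma$ show that
\[
 Z^h\to Z:=\int_0^\cdot F(s,X_s)\,ds+\int_0^\cdot\sigma(s,X_s)\,dB_s\quad\text{ucp}.
\]
Along a further subsequence, a.s.\ and locally uniformly,
\[
 K^h:=\int_0^\cdot a^h_s\,ds=X_0+Z^h-X^h\longrightarrow K:=X_0+Z-X .
\]
Thus $K$ is continuous and adapted, and the equation in \eqref{reduced} holds.

By Fatou's lemma and \eqref{two}, a.s.\ $\liminf_h\int_0^T\|b^h_t\|\,dt<\infty$ for every
integer $T$. Fix such an $\omega$ and $T$. The integrals $\int_0^T\|F(t,x^h_t)\|\,dt$ are
bounded by (ii). So the variations $\int_0^T\|a^h_t\|\,dt$ of $K^h$ are bounded along a
subsequence, which may depend on $\omega$ and $T$. It follows that $K$ has bounded variation
on $[0,T]$. Along this subsequence, for $0\le s\le t\le T$ and continuous $\phi$,
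\[
 \int_s^t\langle x^h-X,dK^h\rangle\to0,\qquad
 \int_s^t\langle\phi,dK^h\rangle\to\int_s^t\langle\phi,dK\rangle .
\]
The second limit is clear for step functions $\phi$, and the bound on the variations extends
it to their uniform limits. Hence, for every continuous path $(\alpha,\beta)$ in $\gph A$,
\[
 \int_s^t\langle X_q-\alpha_q,dK_q-\beta_q\,dq\rangle
 =\lim_h\int_s^t\langle x^h_q-\alpha_q,a^h_q-\beta_q\rangle\,dq\ge0 .
\]
So $(X,K)$ is a solution.

\medskip\noindent\emph{Step 6: Uniqueness.}
Let $(X',K')$ be any solution. On each grid interval, the path $(x^h,a^h)$ is a constant
element of $\gph A$. Therefore \eqref{constants} gives
$\langle x^h-X',a^h\,dt-dK'\rangle\ge0$. Thus \eqref{mono} remains true if we replace
$x^{h'}$ by $X'$ and $b^{h'}dt$ by the measure $F(t,X'_t)\,dt-dK'_t$. This measure has no
atoms, and its total variation on $[0,T]$ is a.s.\ finite and does not depend on $h$. Step 4
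now applies with $U=X^h-X'$, with $e=e^h$, and with this variation measure in place of
$\|b^{h'}\|\,dt$. It shows that $X^h\to X'$ ucp. Hence $X'=X$, and $K$, $Y$, $M$ are
determined by \eqref{reduced} and \eqref{YM}.
\end{proof}

\section{Long-time behavior under square-integrable noise}\label{sec:long}

In this section $F=0$. We write
\[
 \mathcal S:=A^{-1}(0),\qquad\sigma_\infty(t):=\sup_x\|\sigma(t,x)\|,\qquad
 \overline X_t:=\frac1t\int_0^tX_s\,ds .
\]
The moment bound below is obtained as in \cite{GPS}, and the last paragraph of the proof is
the classical Opial-type argument for averages (see, e.g., \cite{PS}). The shortcut is to use
one energy identity for all reference points at once.

\begin{theorem}[{\cite[Theorem~4.1]{GPS}}]
In the setting of Theorem~\ref{thm:main}, suppose that $F=0$, $\mathcal S\ne\emptyset$,
$\E\|X_0\|^2<\infty$ and $\E\int_0^\infty\sigma_\infty(t)^2dt<\infty$. Then:
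\begin{enumerate}[label=(\alph*)]
\item for $z\in\mathcal S$ and $0\le s<t$,
\[
 \E\|X_t-z\|^2+2\,\E\int_s^t\langle X_q-z,dY_q\rangle
 \le\E\|X_s-z\|^2+\E\int_s^t\sigma_\infty(q)^2dq ;
\]
\item $\E\sup_t\|X_t-z\|^2<\infty$ for $z\in\mathcal S$;
\item a.s., $\|X_t-z\|$ converges for all $z\in\mathcal S$, and for each such $z$ we have
$\lim_t\E\|X_t-z\|^2=\E\lim_t\|X_t-z\|^2$;
\item $\overline X_t$ converges a.s.\ and in $L^2$ to a square-integrable random variable
with values in $\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $Y=K$ and $X=X_0-Y+Z$, where $Z:=\int_0^\cdot\Pi\sigma(s,X_s)\,dB_s$. Since
$d[Z]_t\le\sigma_\infty(t)^2dt$, the martingale $Z$ is bounded in $L^2$ and converges a.s.
Put $N^u:=\int_0^\cdot\langle X,dZ\rangle-\langle u,Z\rangle$. It\^o's formula for $\|X\|^2$
shows that a.s., for all $u\in\R^d$ and $t\ge0$,
\begin{equation}\label{energy}
 \|X_t-u\|^2+2\int_0^t\langle X_s-u,dY_s\rangle=\|X_0-u\|^2+[Z]_t+2N^u_t .
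\end{equation}
For $u=z\in\mathcal S$, the integral is nondecreasing by \eqref{constants}. Let $\xi_n$ be the
supremum of $\|X_t-z\|^2$ up to the first time this quantity is at least $n$. Then
$\xi_n\le n\vee\|X_0-z\|^2$ is integrable, and the BDG and Cauchy--Schwarz inequalities give
\[
 \E\xi_n\le\E\|X_0-z\|^2+\E[Z]_\infty+2C_1(\E\xi_n)^{1/2}(\E[Z]_\infty)^{1/2}.
\]
So $\E\xi_n$ is bounded, which proves (b). By BDG again, $\E\sup_t|N^z_t|<\infty$. Thus $N^z$
is an a.s.\ convergent martingale, and taking expectations in \eqref{energy} gives (a).

Fix one $z\in\mathcal S$. Since $N^u=N^z+\langle z-u,Z\rangle$, outside a single null set
the right side of \eqref{energy} has a finite limit for every $u$. For $u\in\mathcal S$, the
integral on the left is nondecreasing and bounded, so $\|X_t-u\|$ converges. With (b) and
dominated convergence, this proves (c).

For $(u,v)\in\gph A$, \eqref{constants} and \eqref{energy} show that
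$t\langle\overline X_t-u,v\rangle$ is bounded above. So every cluster point $y$ of the
bounded path $\overline X$ satisfies $\langle y-u,0-v\rangle\ge0$ on $\gph A$, and
$y\in\mathcal S$ by maximality. If $y,y'$ are two cluster points, then
$\langle X_t,y-y'\rangle$ converges by (c), and so does its average. This forces
$\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. Hence $\overline X_t$
converges a.s., and also in $L^2$ by (b).
\end{proof}

\section{Conclusions}

The solution of \eqref{SDI} can be constructed directly as the limit of a resolvent scheme,
and the construction is the same whether or not $\dom A$ has interior. Maximality enters the
well-posedness proof only through the existence of $J_h$. The finite dimension of $\dom A$
is used in \eqref{resolvent} and in the choice of $r$ in Step 1, so an extension to Hilbert
spaces would need substitutes for both.

\end{document}
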